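\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QM}{\mathrm{QM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[The matrix Moment-SOS hierarchy on random spectrahedra]
{The order of finite convergence of the matrix Moment-SOS hierarchy for the radius of a random spectrahedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C22, 90C23, 60B20}
\keywords{polynomial matrix optimization, Moment-SOS hierarchy, finite convergence, random spectrahedra}

\begin{abstract}
This paper asks how late the finite convergence of the matrix Moment-SOS hierarchy can occur for typical data. We maximize the squared Euclidean norm over a spectrahedron in $\R^n$ given by independent $m\times m$ GOE matrices. When this set is bounded, the hypotheses of the finite convergence theorem of Huang and Nie hold almost surely. Our first result is that, for $n\ge2$ and $n^4\log m\le m$, the first exact relaxation has order at least $c(mn^2/\log m)^{1/6}$ with high probability. Our second result is that the exponent is sharp in the plane: for $n=2$, exactness and flat truncation both occur at order $m^{1/6+o(1)}$, with probability tending to one. The exponent comes from comparing a relaxation error of size $k^{-4}$ at order $k$ with the Tracy--Widom scale $m^{-2/3}$.
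\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real polynomial in $x=(x_1,\dots,x_n)$ and let $G(x)$ be an $m\times m$ symmetric polynomial matrix. We are concerned with the problem
\begin{equation}\label{pmo}
\left\{\begin{array}{rl}\min & f(x)\\ \mathit{s.t.} & G(x)\succeq0 .\end{array}\right.
\end{equation}
Its feasible set is $S(G)$ and its optimal value is $f_{\min}$. In this paper $f$ is quadratic and $G$ has degree one, so $S(G)$ is a spectrahedron.

The matrix Moment-SOS hierarchy \cite{HL,SH} bounds $f_{\min}$ from below by semidefinite programs. For an order $k\ge1$, let
\[
\QM[G]_{2k}:=\Big\{\sum_j p_j^2+\sum_t v_t^TGv_t \ \Big|\ p_j\in\R[x]_k,\ v_t\in\R[x]_{k-1}^m\Big\},
\]
where $\R[x]_k$ consists of the polynomials of degree at most $k$.\footnote{We bound the degree of $v_t$ itself. This is the truncation that corresponds to the localizing matrix of $G$ in the semidefinite programs of \cite{HL} and \cite[Section~3]{HN}.} The union of these cones is the quadratic module $\QM[G]$. It is Archimedean if it contains $R-\|x\|^2$ for some $R>0$. The SOS and moment bounds of order $k$ are
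\begin{align}
f_{k,sos}&:=\sup\{\gamma \mid f-\gamma\in\QM[G]_{2k}\},\label{sos}\\
f_{k,mom}&:=\inf\{\mathscr L(f)\mid \mathscr L(1)=1,\ \mathscr L\ge0\text{ on }\QM[G]_{2k}\},\label{mom}
\end{align}
where $\mathscr L$ ranges over linear functionals on $\R[x]_{2k}$. They satisfy $f_{k,sos}\le f_{k,mom}\le f_{\min}$. We call
\[
N(f,G):=\inf\{k\mid f_{k,mom}=f_{\min}\}
\]
the \emph{order of finite convergence}. Let $M_t$ be the moment matrix $(\mathscr L(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le t}$. A minimizer $\mathscr L$ of \eqref{mom} has a \emph{flat truncation} if $\rank M_t=\rank M_{t-1}$ for some $1\le t\le k$. This can happen only for $k\ge N(f,G)$; see \cite{HL}.

Huang and Nie \cite{HN} proved that $N(f,G)$ is finite when $\QM[G]$ is Archimedean and every minimizer satisfies the nondegeneracy condition (NDC), the strict complementarity condition (SCC) and the second order sufficient condition (SOSC). They also proved that flat truncation holds at all large orders. This extends the theorem of Nie \cite{Nie} on Lasserre's hierarchy \cite{Las}. The three conditions hold generically, but the proofs give no bound on the order.

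For scalar constraints, a good deal is known about this order. It can be unbounded along specially constructed families of fixed dimension and degree \cite{dKL,HLM}; see \cite{BK} for a numerical study. Huang \cite{Hua} recently gave an explicit upper bound, which is exponential in the inverse margins of the optimality conditions. Optimal worst-case rates of asymptotic convergence, for fixed constraints, are given in \cite{Blo}. Average-case degree bounds have been studied for random objectives on a fixed set, such as the sphere \cite{BGL,Sph}.

A matrix inequality has one more parameter, its size $m$. We are not aware of an earlier result on how the order of finite convergence grows with $m$ for random constraints. We study this question for the standard Gaussian model.

\subsection{Random spectrahedra}

A \emph{GOE matrix} is a random symmetric $m\times m$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/m$ on the diagonal and $1/m$ off it. Let $A_1,\dots,A_n$ be independent GOE matrices, and set
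\begin{equation}\label{model}
A(x):=x_1A_1+\dots+x_nA_n,\qquad G(x):=2I_m-A(x),\qquad f(x):=-\|x\|^2 .
\end{equation}
Up to scaling, $S(G)$ is the random spectrahedron of Breiding, Kozhasov and Lerario \cite{BKL}. Problem \eqref{pmo} asks for its radius about the origin. Write $\lambda_1$ for the largest eigenvalue, and let
\[
\lambda_*:=\min_{\|x\|=1}\lambda_1(A(x)).
\]
The set $S(G)$ is bounded if and only if $\lambda_*>0$, and then $f_{\min}=-4/\lambda_*^2$.

\subsection{Contributions}

Our first result is a lower bound which holds under all the hypotheses of \cite{HN}.

\begin{thm}\label{thm1}
There are absolute constants $c,m_0>0$ with the following property. Let $n\ge2$, $m\ge m_0$ and $n^4\log m\le m$, and let $f,G$ be as in \eqref{model}. Then, with probability at least $1-m^{-n}$, we have:
\begin{itemize}
\item[(i)] The quadratic module $\QM[G]$ is Archimedean, the problem \eqref{pmo} has a unique minimizer, and the NDC, SCC and SOSC hold there.
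\item[(ii)] For every order $k\le c\,(mn^2/\log m)^{1/6}$,
\[
f_{\min}-f_{k,mom}\ \ge\ \frac{(n-1)^2}{128\,k^2(k+n-2)^2}.
\]
In particular, $N(f,G)>c\,(mn^2/\log m)^{1/6}$.
\end{itemize}
\end{thm}

Thus the order in the theorems of \cite{HN} cannot be bounded in terms of $n$, $\deg f$ and $\deg G$, even if the bound is required only with a fixed positive probability. This is so already for two variables. For $m=n^5$ and large $n$, the order exceeds $n$, so the first exact relaxation has size exponential in $n$.

Our second result shows that the exponent $1/6$ is the true one in the plane.

\begin{thm}\label{thm2}
Let $n=2$, let $f,G$ be as in \eqref{model}, and fix $\eps>0$. With probability tending to one as $m\to\infty$, the following hold for all $k\ge m^{1/6+\eps}$:
\begin{itemize}
\item[(i)] $f-f_{\min}\in\QM[G]_{2k}$, so $f_{k,sos}=f_{k,mom}=f_{\min}$.
\item[(ii)] Every minimizer of \eqref{mom} has a flat truncation.
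\end{itemize}
Consequently, $\log N(f,G)/\log m\to1/6$ in probability.
\end{thm}

For large $m$ the set $S(G)$ is close to the unit ball, so the hierarchy has to resolve small fluctuations of its boundary. Three features of the proofs are worth pointing out.

\begin{itemize}
\item The functional that defeats the relaxation comes from a true measure. It is the uniform measure on a sphere that does not meet $S(G)$. For the same reason, adding a constraint $R^2-\|x\|^2\ge0$ with $R\ge1.01$ does not affect Theorem~\ref{thm1}(ii).

\item The localizing matrix of this measure is governed by a Gaussian matrix $\sum_iX_i\otimes A_i$. For fixed $n$ and $k$, its norm converges as $m\to\infty$ \cite{HT,Sch}, and the limit is given by Lehner's formula \cite{Leh}. Limits of this kind were used for random semidefinite relaxations in \cite{MOSW}, and general finite-size bounds appear in \cite{BBH,CY}. We need a bound that is effective almost down to the scale $m^{-2/3}$ while $k$ grows, and we prove one directly.

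\item Theorem~\ref{thm2} requires an exact certificate. Its matrix multiplier is a normalized high power of $2I_m+A(x)$. Along the unit circle, this multiplier varies only on angles of about $m^{-1/6}$. That scale agrees with the known noise sensitivity of the top eigenvector \cite{BLZ}.
\end{itemize}

Section~\ref{sec:pre} collects the background. Section~\ref{sec:opt} verifies the hypotheses of \cite{HN} for \eqref{model}. Both theorems are proved in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_m$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The letter $C$ denotes positive absolute constants, which may change from line to line. The phrase \emph{with high probability} means with probability tending to one as $m\to\infty$.

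\subsection{Optimality conditions}

We follow \cite{HN,Sha}. Let $u$ be a minimizer of \eqref{pmo} and let the columns of $E$ be a basis of $\ker G(u)$. The NDC says that the image of $\nabla G(u)$ and the space $\{Y\mid E^TYE=0\}$ together span all symmetric matrices. The latter space is the tangent space at $G(u)$ to the manifold of symmetric matrices of the same rank. So the NDC means that $G$ is transversal to this manifold at $u$.

Under the NDC there is a unique $\Lambda\succeq0$ with $G(u)\Lambda=0$ and $\partial_if(u)=\langle\partial_iG(u),\Lambda\rangle$ for all $i$. The SCC says that $\rank G(u)+\rank\Lambda=m$. For $G$ of degree one, the SOSC says that
\begin{equation}\label{sosc}
h^T\nabla^2f(u)h+2\big\langle\Lambda,\ \nabla G(u)[h]\,G(u)^\dagger\,\nabla G(u)[h]\big\rangle>0
\end{equation}
for all $h\neq0$ with $E^T\nabla G(u)[h]E=0$. Here $\dagger$ is the Moore--Penrose inverse. The non-strict form of \eqref{sosc} holds at every minimizer that satisfies the NDC \cite{Sha}.

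\subsection{Some basics in random matrix theory}

The eigenvalues of a GOE matrix have joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_je^{-m\lambda_j^2/4}$. For orthonormal $x,x'$, the matrices $A(x)$ and $A(x')$ are independent GOE matrices. Let
\[
p(t):=\PP(\lambda_1(A_1)\le t).
\]
We use three published results.

\begin{thm}[{\cite[Theorems 1, 4 and (1.4)]{LR}}]\label{tails}
There is an absolute constant $C$ such that
\begin{align*}
1-p(2+2t)&\le Ce^{-mt^{3/2}/C}&&(t>0),\\
p(2-2t)&\le Ce^{-m^2t^3/C}&&(0<t\le1),\\
p(2-2t)&\ge C^{-1}e^{-Cm^2t^3}&&(0<t\le1/C).
\end{align*}
\end{thm}

We have $(1+t)^L\le e^{Lt}$, and $Lt\le mt^{3/2}/(2C)+4C^2L^3/m^2$ for $t\ge0$. So the first bound, applied to $\pm A_1$, gives
\begin{equation}\label{moments}
\E\,(\|A_1\|/2)^L\le C\exp(CL^3/m^2)\qquad(L\ge0).
\end{equation}

Let $\rho_{sc}$ be the semicircle law on $[-2,2]$, and define $\gamma_j\in[-2,2]$ by $\rho_{sc}([\gamma_j,2])=j/m$.

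\begin{thm}[\cite{EYY}]\label{rigid}
Fix $\eps>0$. For large $m$, with probability at least $1-m^{-2}$, we have $|\lambda_j(A_1)-\gamma_j|\le m^{-2/3+\eps}$ for all $j$.
\end{thm}

Dyson Brownian motion is the stochastic differential equation for the eigenvalues of the matrix Ornstein--Uhlenbeck process. We normalize this process so that, started from $A_1$, it has the law of $e^{-\tau/2}A_1+(1-e^{-\tau})^{1/2}A_2$ at time $\tau$.

\begin{thm}[{\cite[Theorem 2.8]{Bou}}]\label{couple}
Let $\lambda(\tau)$ and $\mu(\tau)$ be two Dyson Brownian motions, driven by the same noise and started from the spectra of independent GOE matrices. Fix $\eps>0$. For large $m$ and all $0<\tau\le1$, with probability at least $1-m^{-2}$, we have $|\lambda_1(\tau)-\mu_1(\tau)|\le m^{\eps-1}/\tau$.
\end{thm}

For $0<\theta\le1/2$, take $\tau=-2\log\cos\theta\in[\theta^2,1]$. The vector $\mu(\tau)$ is a GOE spectrum and is independent of $\lambda(0)$. Hence, for all $t$,
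\begin{equation}\label{decor}
\PP\big(\lambda_1(A_1)\le t,\ \lambda_1(A_1\cos\theta+A_2\sin\theta)\le t\big)\le p(t)\,p\big(t+m^{\eps-1}\theta^{-2}\big)+m^{-2}.
\end{equation}

\section{Optimality conditions on random spectrahedra}\label{sec:opt}

We begin with a weak but quantitative growth estimate. The argument is that of Jensen's lemma on linear perturbations (see \cite[Lemma A.3]{CIL}).

\begin{lem}\label{growth}
Let $\kappa>0$. With probability at least $1-\sqrt{2n}\,\kappa m-\kappa^2m^2$, there is a unit vector $u$ such that
\begin{equation}\label{qg}
\lambda_1(A(x))\ge\lambda_*+\kappa\|x-u\|^2\quad\text{for all unit vectors }x .
\end{equation}
\end{lem}

\begin{proof}
Write $A_i=A_i^0+z_iI_m$ with $\tr A_i^0=0$. The $z_i$ are independent centered Gaussians of variance $2/m^2$, and they are independent of the $A_i^0$. Condition on the $A^0_i$ and let $\phi(x)=\lambda_1(\sum_ix_iA_i^0)$. Let $\Gamma$ be the closed set of all $z\in\R^n$ for which some unit vector $u$ satisfies
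\begin{equation}\label{gam}
\phi(x)+z^Tx\ge\phi(u)+z^Tu+\kappa\|x-u\|^2\qquad(\|x\|=1).
\end{equation}
Such a $u=u(z)$ is unique. Condition \eqref{gam} says exactly that $u$ minimizes $\phi(x)+(z+2\kappa u)^Tx$ on the sphere. Therefore $\Psi(z):=z+2\kappa u(z)$ maps $\Gamma$ onto $\R^n$. Adding \eqref{gam} for two points $z,z'$ gives $(z-z')^T(u'-u)\ge2\kappa\|u-u'\|^2$. It follows that $\Psi$ is $1$-Lipschitz.

Let $\varrho$ be the density of $z$, and let $\varrho_-(y)=\varrho(y)\exp(-m^2\kappa\|y\|-m^2\kappa^2)$. Since $\|\Psi(z)-z\|=2\kappa$, we have $\varrho\ge\varrho_-\circ\Psi$ on $\Gamma$. A $1$-Lipschitz map does not increase volume, so
\[
\int_\Gamma\varrho\ \ge\ \int_{\R^n}\varrho_-\ \ge\ 1-m^2\kappa\,\E\|z\|-m^2\kappa^2 .
\]
Finally, $\E\|z\|\le\sqrt{2n}/m$.
\end{proof}

\begin{prop}\label{generic}
For the model \eqref{model}, the assertions of Theorem~\ref{thm1}(i) hold almost surely on the event $\lambda_*>0$.
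\end{prop}

\begin{proof}
Suppose $S(G)\subseteq[-R,R]^n$. Since $G(0)\succ0$, semidefinite duality gives $R\pm x_i\in\QM[G]_2$. Hence
\begin{equation}\label{box}
R^2-x_i^2=\frac{(R-x_i)^2(R+x_i)+(R+x_i)^2(R-x_i)}{2R}\in\QM[G]_4,
\end{equation}
and $\QM[G]$ is Archimedean. Note that every minimizer is nonzero.

For $x\ne0$, the map $(A_1,\dots,A_n)\mapsto G(x)$ is a submersion. By parametric transversality, almost surely $G$ is transversal on $\R^n\setminus\{0\}$ to each manifold of fixed rank. This gives the NDC.

Suppose the SCC fails at a minimizer $x$. Let $Y=G(x)$ and $\bar m=m(m+1)/2$. The first order conditions give $\langle A_i,\Lambda\rangle=2x_i$ and $\tr\Lambda=\|x\|^2>0$. The pair $(Y,\Lambda)$ is determined by the singular matrix $Y-\Lambda$. So the possible triples $(Y,\Lambda,x)$ form a semialgebraic set of dimension at most $(\bar m-1)+(n-1)$. Each triple imposes $\bar m+(n-1)$ independent linear equations on the data, namely $A(x)=2I_m-Y$ and $\langle A(h),\Lambda\rangle=0$ for $h\perp x$. Such data therefore lie in a set of dimension at most $n\bar m-1$, which is null.

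By Lemma~\ref{growth}, almost surely \eqref{qg} holds for some $\kappa>0$. Let $\rho=2/\lambda_*$. If $\|x\|=1$, $r\ge0$ and $rx$ is feasible, then $r\le2/(\lambda_*+\kappa\|x-u\|^2)$. So $\rho-r$ is at least a positive multiple of $\|x-u\|^2$. It follows that $f(x)-f_{\min}\ge\kappa'\|x-\rho u\|^2$ on $S(G)$ for some $\kappa'>0$. Thus $\rho u$ is the only minimizer. It also minimizes $f-\kappa'\|x-\rho u\|^2$, with the same $\Lambda$. The non-strict form of \eqref{sosc} for this objective gives the SOSC for $f$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

\subsection{Overview of the proofs}

The argument has four steps.

\medskip\noindent
{\bf Step 1.} In Section~\ref{sec:pair}, we expand Gaussian moments over pairings and compare them with the moments of one GOE matrix. Both theorems use this comparison.

\medskip\noindent
{\bf Step 2.} In Section~\ref{sec:low}, we compress multiplication by $A(x)$ to polynomials of degree less than $k$ on the sphere. For fixed $n$, this lowers its norm below $2$ by a multiple of $k^{-4}$. On the other hand, $\lambda_*$ is below $2$ by at most about $m^{-2/3}$. This proves Theorem~\ref{thm1}.

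\medskip\noindent
{\bf Step 3.} For $n=2$, Section~\ref{sec:gap} shows that the top eigenvalue of $A(x)$ is well separated wherever it is nearly minimal on the circle. Section~\ref{sec:mult} uses this to build a slowly varying multiplier.

\medskip\noindent
{\bf Step 4.} Sections~\ref{sec:exact} and \ref{sec:up} turn this multiplier into an exact polynomial certificate. This proves Theorem~\ref{thm2}.

\subsection{A comparison of moments}\label{sec:pair}

Let $\nu=1+1/m$, so that $\E A_1^2=\nu I_m$. Let $\pi$ be a pairing of $\{1,\dots,\ell\}$. Attach independent GOE matrices to its pairs, let $Y_j$ be the matrix of the pair containing $j$, and set
\[
w(\pi):=\nu^{-\ell/2}\,\E\tr(Y_1\cdots Y_\ell),\qquad w(\emptyset):=m .
\]
The covariances of GOE entries are nonnegative, so $w(\pi)\ge0$. Deleting a pair of neighbors $\{j,j+1\}$ does not change $w(\pi)$. For $z_1,\dots,z_\ell\in\mathbb C^n$, Wick's formula reads
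\begin{equation}\label{wick}
\E\tr\big(A(z_1)\cdots A(z_\ell)\big)=\nu^{\ell/2}\sum_\pi w(\pi)\prod_{\{i,j\}\in\pi}z_i^Tz_j .
\end{equation}

We now remove the tree-like parts of a pairing, as in the non-backtracking method of \cite{FS}. Split $\{1,\dots,\ell_1+\ell_2\}$ into two consecutive intervals of lengths $\ell_1,\ell_2$. Repeatedly delete pairs of neighbors that lie in the same interval. The result does not depend on the order of the deletions. We call it a \emph{reduced pairing of type $(a_1,a_2)$} if $a_i$ points remain in the $i$th interval. Let $w(a_1,a_2)$ be the total weight of the reduced pairings of this type.

The original pairing is recovered by inserting noncrossing pairings into the $a_i+1$ gaps of each interval. The number of ways to do so is $2^{\ell_1+\ell_2}\beta(\ell_1,a_1)\beta(\ell_2,a_2)$, where
\[
\beta(\ell,a):=2^{-\ell}\,\frac{2a+2}{\ell+a+2}\binom{\ell}{(\ell-a)/2}
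\]
is a normalized ballot number. Sums over $a_i$ below run over $0\le a_i\le\ell_i$ with $a_i\equiv\ell_i\pmod 2$. The entropy bounds for binomial coefficients give
\begin{equation}\label{ballot}
(\ell+1)^{-2}e^{-a^2/\ell}\le\beta(\ell,a)\le e^{-a^2/(2\ell)}\qquad(\ell\ge1).
\end{equation}

\begin{lem}\label{compare}
If $1\le\ell_1\le m$, $0\le\ell_2\le\ell_1$ and $\ell_1+\ell_2$ is even, then
\[
\sum_{a_1,a_2}w(a_1,a_2)\,e^{-a_1^2/(4\ell_1)}\beta(\ell_2,a_2)\le Cm^3\exp(C\ell_1^3/m^2).
\]
\end{lem}

\begin{proof}
By \eqref{ballot}, $e^{-a_1^2/(4\ell_1)}\le(5\ell_1+1)^2\beta(5\ell_1,a_1)$. Let $L=5\ell_1+\ell_2$. Expand $\E\tr(A_1/2)^L$ by \eqref{wick}, and reduce with intervals of lengths $5\ell_1$ and $\ell_2$. All terms are nonnegative, so the sum in the lemma is at most $(5\ell_1+1)^2\,\E\tr(A_1/2)^L$. Now apply \eqref{moments}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}\label{sec:low}

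Give the unit sphere its uniform probability measure. Let $H_j$ be the space of spherical harmonics of degree $j$. Then $H:=H_0\oplus\dots\oplus H_{k-1}$ consists of the restrictions of polynomials in $\R[x]_{k-1}$, and $\dim H\le k^n$. Let $X_i:H\to H$ be multiplication by $x_i$ followed by orthogonal projection onto $H$. The $X_i$ are symmetric, and $\sum_iX_i^2\preceq I$. Define
\[
M:=\sum_{i=1}^nX_i\otimes A_i,\qquad \delta:=\frac{(n-1)^2}{8k^2(k+n-2)^2}\le\frac18 .
\]

For a pairing $\pi$ of $\ell$ points, write $i\sim\pi$ if the index sequence $(i_1,\dots,i_\ell)$ is constant on each pair. Let $X_\pi=\sum_{i\sim\pi}X_{i_1}\cdots X_{i_\ell}$. We need an inequality of Buchholz type (see \cite{Buc}): for complex contractions $U_0,\dots,U_\ell$,
\begin{equation}\label{buch}
\Big\|\sum_{i\sim\pi}U_0X_{i_1}U_1\cdots X_{i_\ell}U_\ell\Big\|\le1 .
\end{equation}
To see this, let $e_1,\dots,e_n$ be the standard basis of $\mathbb C^n$. The map $T:\psi\mapsto\sum_iX_i\psi\otimes e_i$ is a contraction. Read the product from right to left, keeping one tensor factor $\mathbb C^n$ for each pair that has been opened but not closed. The sum is then a composition of the $U_j$, of a copy of $T$ at each opening, and of a copy of $T^*$ at each closing, all tensored with identities.

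\begin{lem}\label{free}
Let $\ell\ge2$ be even and let $\pi'$ be a reduced pairing of type $(a,0)$. Summing over the pairings $\pi$ of $\ell$ points that reduce to $\pi'$, we have
\[
2^{-\ell}\Big\|\sum_\pi X_\pi\Big\|\le2\exp\Big(-\frac{\delta\ell}4-\frac{a^2}{4\ell}\Big).
\]
\end{lem}

\begin{proof}
Let $\Phi(Z)=\sum_iX_iZX_i$. We first find a test operator as in Lehner's formula \cite{Leh}. Let $\Delta$ be the nonnegative Laplacian of the sphere, which equals $j(j+n-2)$ on $H_j$. Since $\Delta x_i=(n-1)x_i$ and $\sum_ix_i^2=1$, we have
\[
\sum_ix_i\Delta(x_i\psi)=\Delta\psi+(n-1)\psi .
\]
Let $\widetilde Z=I-\frac{2\delta}{n-1}\Delta$. On $H\oplus H_k$, its eigenvalues lie in $[1-\sqrt{\delta/2},1]\subseteq[3/4,1]$. Let $Z$ be its restriction to $H$. For $\psi\in H$, positivity on $H_k$ gives
\[
\langle\psi,\Phi(Z)\psi\rangle\le\sum_i\langle x_i\psi,\widetilde Z(x_i\psi)\rangle=\langle\psi,(Z-2\delta I)\psi\rangle .
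\]
Moreover, $Z^{-1}+Z-2I=(I-Z)^2Z^{-1}\preceq\delta I$. Hence
\begin{equation}\label{lehner}
Z^{-1}+\Phi(Z)\preceq(2-\delta)I .
\end{equation}

Let $Z_j$ be the sum of $X_\pi$ over the noncrossing pairings of $2j$ points. Then $Z_0=I$ and $Z_{j+1}=\sum_{i=0}^j\Phi(Z_i)Z_{j-i}$. The map $\Phi$ preserves positivity and $O(n)$-equivariance. So each $Z_j$ acts as a nonnegative scalar on each harmonic space. The same is true of $Z$, $\Phi(Z)$ and $\Phi(Z_j)$.

Let $R(z)=\sum_jZ_jz^{2j+1}$ and $z_0=1/(2-\delta)$. The partial sums $R_J$ of $R(z_0)$ satisfy $R_0=z_0I$ and $R_{J+1}\preceq z_0(I+\Phi(R_J)R_J)$. By \eqref{lehner}, we have $z_0(I+\Phi(Z)Z)\preceq Z$. Induction gives $R_J\preceq Z\preceq I$. Hence $\|R(z)\|\le1$ for all complex $|z|\le z_0$.

The sum in the lemma is the coefficient of $z^{\ell+1}$ in
\[
\sum_{i\sim\pi'}R(z)X_{i_1}R(z)\cdots X_{i_a}R(z).
\]
By \eqref{buch} and Cauchy's estimate, its norm is at most $(2-\delta)^{\ell+1}\le2^{\ell+1}e^{-\delta\ell/2}$. It is also a sum of $2^\ell\beta(\ell,a)$ contractions, so its norm is at most $2^\ell e^{-a^2/(2\ell)}$. The geometric mean of the two bounds gives the claim.
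\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $k_0=(mn^2/\log m)^{1/6}$, so that $n\le k_0\le m$. We take $c\le1$ small, and then $m_0$ large; in particular $ck_0\ge1$. Fix $k\le ck_0$. Then $k(k+n-2)\le2ck_0^2$, so $\sqrt\delta\ge n/(12ck_0^2)$ and
\begin{equation}\label{large}
m\delta^{3/2}\ge(12c)^{-3}\,n\log m .
\end{equation}

For even $\ell$ with $2\le\ell\le m$, formula \eqref{wick} and Lemmas~\ref{free} and \ref{compare} give
\[
\E\tr(M/2)^\ell=\nu^{\ell/2}2^{-\ell}\sum_\pi w(\pi)\tr X_\pi\le Cm^{n+3}\exp\Big(-\frac{\delta\ell}4+\frac{C\ell^3}{m^2}\Big).
\]
Choose an absolute constant $0<c_0\le1$ with $Cc_0^2\le1/8$. By \eqref{large}, there is an even $\ell$ between $c_0m\sqrt\delta/2$ and $c_0m\sqrt\delta$. Markov's inequality and \eqref{large} yield, for small $c$,
\begin{equation}\label{normM}
\PP\big(\|M\|\ge2e^{-\delta/16}\big)\le Cm^{n+3}e^{-\delta\ell/16}\le m^{-3n}.
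\end{equation}

Next, take a $(1/m)$-net of the unit sphere with at most $(3m)^n$ points. By Theorem~\ref{tails} and \eqref{large}, with probability at least $1-m^{-3n}$, every net point satisfies $\|A(x)\|\le4$ and $\lambda_1(A(x))\ge2-\delta/64$. Then $\|A(x)\|\le8$ on the whole sphere. Since $8/m\le\delta/64$, we get $\lambda_*\ge2-\delta/32>0$ and
\begin{equation}\label{fmin}
f_{\min}\ge-(1-\delta/64)^{-2}\ge-1-\delta/16 .
\end{equation}

Suppose that $\|M\|<2e^{-\delta/16}$ and that \eqref{fmin} holds. Let $\mathscr L$ be the average over the sphere of radius $\rho=e^{\delta/16}<1.01$. It is nonnegative on squares. For $v\in\R[x]^m_{k-1}$, the function $\psi(x)=v(\rho x)$ lies in $H\otimes\R^m$, and
\[
\mathscr L(v^TGv)=\langle\psi,(2I-\rho M)\psi\rangle\ge0 .
\]
So $\mathscr L$ is feasible for \eqref{mom}, and $f_{k,mom}\le-\rho^2\le-1-\delta/8$. Together with \eqref{fmin}, this gives $f_{\min}-f_{k,mom}\ge\delta/16$, which is the inequality in (ii). A union bound over the at most $m$ values of $k$ gives the stated probability. Since $\lambda_*>0$, item (i) follows from Proposition~\ref{generic}.
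\end{proof}

\subsection{The spectral gap at near-minimizers}\label{sec:gap}

From now on $n=2$, the number $0<\eps\le10^{-3}$ is fixed, and $m$ is large. Let
\[
x(\theta)=(\cos\theta,\sin\theta),\qquad B(\theta)=A(x(\theta)),\qquad\lambda_j(\theta)=\lambda_j(B(\theta)).
\]

\begin{lem}\label{regular}
With high probability, for all $j$ and all real $\theta,\theta'$,
\begin{gather}
\|B(\theta)\|\le2+m^{-2/3+\eps},\qquad\lambda_*\ge2-m^{-2/3+\eps},\label{edge}\\
|\lambda_j(\theta)-\lambda_j(\theta')|\le m^{-1/2+\eps}|\theta-\theta'|+m^{-2}.\label{lip}
\end{gather}
\end{lem}

\begin{proof}
Theorem~\ref{tails} and a $(1/m)$-net give \eqref{edge}. For fixed $\theta$, the spectrum of $B(\theta)$ is almost surely simple. Then $\lambda_j'(\theta)=\xi_j^TB'(\theta)\xi_j$, where $\xi_j$ is a unit eigenvector. The matrix $B'(\theta)=B(\theta+\pi/2)$ is independent of $B(\theta)$. So $\lambda_j'(\theta)$ is a centered Gaussian of variance $2/m$.

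By Fubini's theorem and Markov's inequality, with high probability the set of $\theta\in[0,2\pi]$ where $\max_j|\lambda_j'(\theta)|>m^{-1/2+\eps}$ has measure at most $m^{-3}$. Each $\lambda_j$ is $3$-Lipschitz by \eqref{edge}. Integration gives \eqref{lip}.
\end{proof}

\begin{prop}\label{gap}
Let $s=m^{-2/3-6\eps}$. With high probability, every $\theta$ with $\lambda_1(\theta)\le\lambda_*+s$ satisfies $\lambda_1(\theta)-\lambda_2(\theta)\ge s$.
\end{prop}

\begin{proof}
Let $h=m^{-2/3-\eps}$, and choose $t_0$ with $p(t_0)=m^{-1/6+2\eps}$.

\medskip\noindent
(a) \emph{Regularity of $p$ at $t_0$.} Theorem~\ref{tails} gives $2-C(\log m)^{1/3}m^{-2/3}\le t_0\le2$, and then $p(t_0-m^{-2/3})\ge m^{-C}$. The set of pairs $(Y,t)$ with $\lambda_1(Y)\le t$ is convex, so $\log p$ is concave by Pr\'ekopa's theorem \cite{Pre}. Its slope to the right of $t_0$ is therefore at most $Cm^{2/3}\log m$. Hence
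\begin{equation}\label{flatp}
p(t_0+2h)=(1+o(1))\,p(t_0).
\end{equation}

\medskip\noindent
(b) \emph{The level $t_0$ is reached.} Let $J=\lfloor m^{1/6-\eps}/2\rfloor$. Let $Y$ be the number of $j\in\{1,\dots,J\}$ with $\lambda_1(jm^{-1/6+\eps})\le t_0$. Then $\E Y=Jp(t_0)\to\infty$. By rotation invariance, \eqref{decor} and \eqref{flatp},
\[
\E Y^2\le\E Y+J^2\big(p(t_0)p(t_0+h)+m^{-2}\big)=(1+o(1))(\E Y)^2 .
\]
So, with high probability, $Y>0$ and $\lambda_*\le t_0$.

\medskip\noindent
(c) \emph{Level repulsion below $t_0$.} Consider the eigenvalues of a single GOE matrix. Let $t_i=2+im^{-2/3+\eps}$ for $i=1,2$. Let $\mathcal G$ be the event that
\[
\lambda_2<t_1\quad\text{and}\quad\sum_{j\ge3}\frac1{t_1-\lambda_j}\ge m-\frac1h .
\]
It depends only on $\lambda_2,\dots,\lambda_m$. By Theorem~\ref{rigid}, with probability at least $1-m^{-2}$ we have $0<t_1-\lambda_j\le t_2-\gamma_j$ for all $j$. Also,
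\[
\sum_{j\ge3}\frac1{t_2-\gamma_j}\ge m\int\frac{d\rho_{sc}(t)}{t_2-t}-\frac3{t_2-2}\ge m\big(1-\sqrt{t_2-2}\big)-\frac3{t_2-2}\ge m-\frac1h .
\]
Thus $\PP(\mathcal G)\ge1-m^{-2}$.

Given $\lambda_2,\dots,\lambda_m$, the density of $\lambda_1$ on $t>\lambda_2$ is proportional to
\[
(t-\lambda_2)\phi(t),\qquad\phi(t)=e^{-mt^2/4}\prod_{j\ge3}(t-\lambda_j).
\]
On $\mathcal G$, we have $(\log\phi)'\ge m-1/h-mt_1/2\ge-2/h$ on $(\lambda_2,t_1]$. Suppose in addition that $\lambda_2\le t_0+2s$, so that $\lambda_2+h\le t_0+2h\le t_1$. Then the maximum of $\phi$ on $[\lambda_2,\lambda_2+3s]$ is at most $e^2$ times its minimum on $[\lambda_2+h/2,\lambda_2+h]$. So the conditional probability of the first interval is at most $C(s/h)^2$ times that of the second. Taking expectations and using \eqref{flatp}, we get
\begin{equation}\label{repel}
\begin{split}
\PP(\lambda_1\le t_0+2s,\ \lambda_1-\lambda_2\le3s)&\le C(s/h)^2p(t_0+2h)+m^{-2}\\
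&\le Cm^{-1/6-8\eps}.
\end{split}
\end{equation}

\medskip\noindent
(d) \emph{Conclusion.} Take a grid of at most $Cm^{1/6+7\eps}$ angles with spacing at most $m^{-1/6-7\eps}/2$. By \eqref{repel}, with high probability the event in \eqref{repel} occurs at no grid angle. By \eqref{lip}, each eigenvalue changes by at most $s$ between any $\theta$ and the nearest grid angle. So no $\theta$ has both $\lambda_1(\theta)\le t_0+s$ and $\lambda_1(\theta)-\lambda_2(\theta)<s$. Since $\lambda_*\le t_0$, the proof is complete.
\end{proof}

\subsection{A slowly varying multiplier}\label{sec:mult}

By Lemma~\ref{growth}, with high probability \eqref{qg} holds with $\kappa=m^{-2}$. Write $u=x(\theta_*)$, and let $\xi$ be a unit eigenvector of $B(\theta_*)$ for its top eigenvalue $\lambda_*$. This eigenvalue is simple by Proposition~\ref{gap}.

\begin{prop}\label{mult}
Let $K=m^{1/6+30\eps}$. With high probability, there is a smooth $2\pi$-periodic symmetric matrix function $V(\theta)$ such that:
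\begin{itemize}
\item[(i)] $\|V(\theta)\|_F=1$ and $\|V^{(j)}(\theta)\|_F\le C_jK^j$, where $C_j$ depends only on $j$.
\item[(ii)] $\|V(\theta_*)-\xi\xi^T\|_F\le m^{-20}$.
\item[(iii)] The function $\alpha(\theta):=\tr(V(\theta)B(\theta)V(\theta))-\lambda_*$ satisfies
\[
m^{-2}\|x(\theta)-u\|^2-m^{-20}\le\alpha(\theta)\le2m^{-2/3+\eps}.
\]
\end{itemize}
\end{prop}

\begin{proof}
We work on the events of Lemma~\ref{regular}, Proposition~\ref{gap} and \eqref{qg}. Let $\ell=\lceil m^{2/3+7\eps}\rceil$. For complex $z$ and real $\theta$, define
\[
W(z)=\Big(\frac{2I_m+B(z)}4\Big)^{\ell},\qquad V(\theta)=\frac{W(\theta)}{\|W(\theta)\|_F}.
\]
By \eqref{edge}, we have $\|W(\theta)\|_F\ge\exp(-m^{8\eps})$.

\medskip\noindent
(i) We first bound $W$ in a strip. Let $y=\operatorname{Im}z$. Then $x(z)^Tx(z)=1$ and $x(z)^Tx(\bar z)=\cosh2y\le e^{2y^2}$. For $1\le j\le\ell$, expand $\|B(z)^j\|_F^2=\tr(B(z)^jB(\bar z)^j)$ by \eqref{wick}, with two intervals of length $j$. A pair that joins the two intervals is never deleted, so there are at most $a_1$ such pairs. Hence
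\[
\E\|(B(z)/2)^j\|_F^2\le\nu^j\sum_{a_1,a_2}w(a_1,a_2)\,e^{2y^2a_1}\beta(j,a_1)\beta(j,a_2).
\]
Note that $2y^2a_1-a_1^2/(4j)\le4y^4j$. By \eqref{ballot} and Lemma~\ref{compare}, the right side is at most $Cm^3\exp(4y^4j+Cj^3/m^2)$.

The matrix $W(z)$ is a convex combination of the powers $(B(z)/2)^j$, $0\le j\le\ell$. So $\E\|W(z)\|_F^2\le\exp(Cm^{21\eps})$ for $|y|\le2m^{-1/6}$. Integrate over one period of this strip and apply Markov's inequality. The mean value inequality for the subharmonic function $\|W\|_F^2$ then shows that, with high probability,
\begin{equation}\label{strip}
\|W(z)\|_F\le\exp(m^{22\eps})\qquad(|\operatorname{Im}z|\le m^{-1/6}).
\end{equation}

Let $r=m^{-1/6-8\eps}$, and let $\theta,\theta'$ be real with $|\theta-\theta'|\le r$. By \eqref{lip}, we have $|\lambda_j(\theta')-\lambda_j(\theta)|\le2/\ell$. If $\lambda_j(\theta)\ge0$, then $|2+\lambda_j(\theta')|^\ell\le e\,(2+\lambda_j(\theta))^\ell$. Otherwise $|2+\lambda_j(\theta')|/4\le2/3$. Therefore
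\begin{equation}\label{harnack}
\|W(\theta')\|_F\le e\|W(\theta)\|_F+\sqrt m\,(2/3)^\ell\le4\|W(\theta)\|_F .
\end{equation}

Fix $\theta$ and consider the subharmonic function $\log(\|W(z)\|_F/\|W(\theta)\|_F)$ on the disk $|z-\theta|\le r$. It is at most $2m^{22\eps}$ by \eqref{strip}. On the real diameter it is at most $\log4$, by \eqref{harnack}. In each half disk, the harmonic measure of the arc at $z$ is at most $C|z-\theta|/r$. So the function is at most $C$ for $|z-\theta|\le rm^{-22\eps}=1/K$. Cauchy's estimate gives
\[
\|W^{(j)}(\theta)\|_F\le C\,j!\,K^j\|W(\theta)\|_F .
\]
On the unit sphere of a Euclidean space, the derivatives of $Y\mapsto Y/\|Y\|$ are bounded independently of the dimension. The chain rule, applied to $W/\|W(\theta)\|_F$, gives (i).

\medskip\noindent
(ii), (iii) The eigenvalues of $V(\theta)^2$ are weights of sum one, proportional to $(2+\lambda_j(\theta))^{2\ell}$. The number $\alpha(\theta)+\lambda_*$ is the weighted mean of the $\lambda_j(\theta)$. The indices with $\lambda_j(\theta)\le\lambda_1(\theta)-s/2$ have total weight at most
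\[
m(1-s/10)^{2\ell}\le m\exp(-m^\eps/5)\le m^{-50}.
\]
If $\lambda_1(\theta)\le\lambda_*+s$, these indices include all $j\ge2$, by Proposition~\ref{gap}. This gives (ii). It also gives $\alpha(\theta)\ge\lambda_1(\theta)-\lambda_*-m^{-20}$, and then \eqref{qg} gives the lower bound in (iii). If $\lambda_1(\theta)>\lambda_*+s$, then $\alpha(\theta)\ge s/2-m^{-20}$, which suffices because $s/2\ge4m^{-2}$. The upper bound in (iii) follows from \eqref{edge}.
\end{proof}

\subsection{From approximate to exact representations}\label{sec:exact}

Multiplying $x$, $f$ or $G$ by positive constants does not affect the assertions of Theorem~\ref{thm2}. So we may now assume that
\[
G(x)=I_m-A(x)/\lambda_*,\qquad f-f_{\min}=1-\|x\|^2 .
\]
Then $S(G)$ lies in the unit disk, and $u$ is the minimizer.

Let $\|\cdot\|_Q$ be the maximum norm on $Q=[-2,2]^2$. Let $T_i$ be the Chebyshev polynomials. For a polynomial $q$, let $\|q\|_T$ be the sum of the absolute values of its coefficients in the basis $T_{ij}=T_i(x_1/2)T_j(x_2/2)$. This norm is submultiplicative. By Parseval's identity and the Cauchy--Schwarz inequality,
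\begin{equation}\label{norms}
\|q\|_Q\le\|q\|_T\le2(\deg q+1)\|q\|_Q .
\end{equation}
We also use the following fact, in the manner of \cite{GKV}:
\begin{equation}\label{cheb}
\|q\|_T\pm q\in\QM[G]_{2(\deg q+1)} .
\end{equation}
Indeed, $1-T_i(t)^2$ is $1-t^2$ times a square. So \eqref{box} with $R=2$ shows that
\[
1-T_{ij}^2=\big(1-T_i(x_1/2)^2\big)+T_i(x_1/2)^2\big(1-T_j(x_2/2)^2\big)\in\QM[G]_{2(i+j+1)} .
\]
Then $2(1\pm T_{ij})=(1\pm T_{ij})^2+1-T_{ij}^2$ lies in the same cone, which gives \eqref{cheb}.

The next lemma shows that a polynomially small growth constant costs only a constant factor in the degree.

\begin{lem}\label{exact}
Let $\kappa=m^{-3}$ and $1\le d\le m$. Suppose $g\in\QM[G]_{2d}$ has degree at most $d$, and
\[
\eta:=\big\|g-(1-\|x\|^2)\big\|_Q\le d^{-3}m^{-1/20},\qquad g(x)\le-\kappa\|x-u\|^2\ \text{ for }\|x\|=1 .
\]
If $m$ is large, then $1-\|x\|^2-\frac\kappa8\|x-u\|^2\in\QM[G]_{2k}$ for some $k\le Cd$.
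\end{lem}

\begin{proof}
Write $q\lesssim q'$ if $q'-q\in\QM[G]_{2k}$ for some $k\le Cd$. Every polynomial below has degree at most $Cd$. Evaluating $g$ at $-u$ shows that $4\kappa\le\eta$.

By the Fej\'er--Riesz theorem, on the unit circle we have
\[
-g-\kappa\|x-u\|^2=\Big|\sum_{j=0}^dc_j(x_1+\mathrm ix_2)^j\Big|^2,\qquad\sum_j|c_j|^2\le\eta .
\]
Let $\zeta=(x_1+\mathrm ix_2)\big((9-\|x\|^2)/8\big)^4$. It equals $x_1+\mathrm ix_2$ on the circle, and $|\zeta|\le1$ on $Q$ by the arithmetic-geometric mean inequality. So $\sigma:=|\sum_jc_j\zeta^j|^2$ is a sum of two squares with $\|\sigma\|_Q\le(d+1)\eta$. The polynomial $g+\sigma+\kappa\|x-u\|^2$ vanishes on the circle, so there is a polynomial $\phi$ with
\[
g+\sigma+\kappa\|x-u\|^2=(1-\|x\|^2)(1+\phi).
\]

The polynomial $(1-\|x\|^2)\phi$ is bounded by $Cd\eta$ on $Q$. By Bernstein's inequality, its gradient is bounded by $Cd^2\eta$ on $[-3/2,3/2]^2$. Integrating radially from the circle gives $|\phi|\le Cd^2\eta$ for $\|x\|\le3/2$. On the rest of $Q$, the same bound follows by division. By \eqref{norms}, we get $\|\phi\|_T\le Cm^{-1/20}$.

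Write $1+\phi=\gamma(1+\psi)$, where $\gamma=1+\phi(u)\in[1/2,2]$. Then $\psi(u)=0$ and $\|\psi\|_T\le Cm^{-1/20}$. Let $\omega$ be the Taylor polynomial of degree $201$ of $(1+t)^{-1/2}$. Then $\omega(t)^2(1+t)=1+t^{202}\omega_1(t)$ for a fixed polynomial $\omega_1$. Hence
\begin{equation}\label{ident}
\gamma(1-\|x\|^2)=\omega(\psi)^2(g+\sigma)+\kappa\,\omega(\psi)^2\|x-u\|^2-\psi^2b,
\end{equation}
where $b=\gamma(1-\|x\|^2)\psi^{200}\omega_1(\psi)$ satisfies $\|b\|_T\le Cm^{-10}$.

We treat the three terms of \eqref{ident} in turn. The first is $\gtrsim0$. Since $\|\omega(\psi)^2-1\|_T\le1/2$, the second is $\gtrsim\frac\kappa2\|x-u\|^2$ by \eqref{cheb}. For the third, write
\[
\psi=(x_1-u_1)b_1+(x_2-u_2)b_2,\qquad b_i=\int_0^1\partial_i\psi(u+t(x-u))\,dt .
\]
The Markov inequality for derivatives of polynomials gives $\|b_i\|_Q\le Cd^2$, so $\|b_1^2+b_2^2\|_T\le Cm^5$. The difference $(b_1^2+b_2^2)\|x-u\|^2-\psi^2$ is a square. Using \eqref{cheb} twice, we obtain
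\[
\psi^2b\lesssim\|b\|_T\,\psi^2\lesssim\|b\|_T(b_1^2+b_2^2)\|x-u\|^2\lesssim Cm^{-5}\|x-u\|^2\lesssim\tfrac\kappa4\|x-u\|^2 .
\]
Thus $\gamma(1-\|x\|^2)\gtrsim\frac\kappa4\|x-u\|^2$. Since $\gamma\le2$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{sec:up}

We construct a polynomial $g$ for Lemma~\ref{exact}. Let $V$ and $\alpha$ be as in Proposition~\ref{mult}. Fix smooth functions $\chi_0,\chi_1$ with $\chi_0^2+\chi_1^2=1$, such that $\chi_0(r)=1$ for $r\le1/4$ and $\chi_1(r)=1$ for $r\ge1/2$. In polar coordinates $(r,\theta)$, define
\[
q_0=\chi_0(r)\sqrt{1-r^2},\qquad P_0=\chi_1(r)\sqrt{1+r}\;V(\theta),
\]
where $q_0=0$ for $r\ge1/2$. These functions are smooth on $\R^2$, and
\begin{equation}\label{smooth}
q_0^2+\tr(P_0^TGP_0)=1-r^2-\chi_1(r)^2\,r(1+r)\,\alpha(\theta)/\lambda_* .
\end{equation}

On $Q$, the derivatives of order at most $j$ of $q_0$ and of the entries of $P_0$ are $O_j(K^j)$. Let $d_0=\lceil Km^\eps\rceil$. By Jackson's theorem (see \cite{BBL}), each of these functions can be approximated on $Q$ by a polynomial of degree at most $d_0$, with error $O_j((K/d_0)^j)$. For $j=\lceil22/\eps\rceil$, the error is at most $m^{-21}$.

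We have $q_0(u)=0$ and $P_0(u)=\sqrt2\,V(\theta_*)$. By Proposition~\ref{mult}(ii), after adding constants we get a polynomial $q$ and a polynomial matrix $P$ of degree at most $d_0$ with
\[
q(u)=0,\qquad P(u)=\sqrt2\,\xi\xi^T,\qquad|q-q_0|+\|P-P_0\|_F\le Cm^{-20}\ \text{ on }Q .
\]
Let $g=q^2+\tr(P^TGP)$ and $d=2d_0+1$. Then $g\in\QM[G]_{2d}$ and $\deg g\le d$. On $Q$, the polynomial $g$ differs from \eqref{smooth} by at most $m^{-19}$. By Proposition~\ref{mult}(iii), the number $\eta$ in Lemma~\ref{exact} is at most $Cm^{-2/3+\eps}$. Since $d\le Cm^{1/6+31\eps}$, we get
\[
d^3\eta\le Cm^{-1/6+94\eps}\le m^{-1/20}.
\]

It remains to check the inequality on the circle. Proposition~\ref{mult}(iii) and \eqref{smooth} give
\begin{equation}\label{circle}
-g(x(\theta))\ge\tfrac12m^{-2}\|x(\theta)-u\|^2-2m^{-19}.
\end{equation}
Since $q(u)=0$ and $G(u)P(u)=0$, we have $g(u)=0$ and
\[
\frac d{d\theta}\,g(x(\theta))\Big|_{\theta=\theta_*}=-\frac2{\lambda_*}\,\xi^TB'(\theta_*)\xi=-\frac2{\lambda_*}\lambda_1'(\theta_*)=0 .
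\]
So $-g(x(\theta))=\|x(\theta)-u\|^2F(\theta)$ for a trigonometric polynomial $F$ of degree at most $d$. Taylor's formula and Bernstein's inequality give $|F|\le Cd^2$, and then $|F'|\le Cd^3\le m$. By \eqref{circle}, we have $F\ge m^{-2}/3$ when $m^{-4}\le|\theta-\theta_*|\le\pi$. Therefore $F\ge m^{-2}/3-m^{-3}\ge m^{-3}$ everywhere.

Lemma~\ref{exact} now applies. For all $k\ge Cm^{1/6+31\eps}$, it gives
\[
f-f_{\min}-\tfrac18m^{-3}\|x-u\|^2\in\QM[G]_{2k}.
\]
In particular, $f-f_{\min}\in\QM[G]_{2k}$. If $\mathscr L$ is a minimizer of \eqref{mom} at such an order, then $\mathscr L(\|x-u\|^2)=0$. So the coefficient vectors of $x_1-u_1$ and $x_2-u_2$ lie in the kernel of $M_1\succeq0$, and $\rank M_1=\rank M_0=1$. Since $\eps$ can be taken arbitrarily small, items (i) and (ii) are proved. The last assertion of the theorem follows from (i) and Theorem~\ref{thm1}. \qed

\section{Conclusions}\label{sec:con}

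For the radius of a GOE spectrahedron with $n\ge2$ and $n^4\log m\le m$, the hypotheses of the finite convergence theorem of \cite{HN} hold with high probability, yet the order of convergence is at least $c(mn^2/\log m)^{1/6}$. For $n=2$ this order is $m^{1/6+o(1)}$, and the same holds for flat truncation.

We have not proved a matching upper bound for $n\ge3$. There the top eigenvalue can be multiple at the minimizer, and the Fej\'er--Riesz theorem is not available. It also remains open to determine the factor $m^{o(1)}$ in the plane.

\end{document}
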